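\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title[FedCBO without Clusters]{FedCBO without Clusters: Heterogeneous Agents Converge to a Stable Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
FedCBO is a decentralized method for clustered federated learning in which an agent downloads $M$ models and averages them with Gibbs weights computed from its own loss. Its published theory gives all members of a cluster the same loss. We determine what the method computes when the losses are different, non-convex, and have no cluster structure. We work with the finite system, at low temperature and with small noisy local steps. If $M\ge3$ and the participation rate is below an explicit $p_M=1-O(\log M/M)$, then from every initialization the distribution of models approaches a \emph{stable lottery}: no model, wherever it lies, is preferred to $M-1$ random models of the population with probability greater than $1/M$. The bound on $1-p_M$ is sharp up to the logarithm for the mean-field dynamics, which can be unstable at any participation rate above $1-1/(M-1)$, and hence at any rate when $M=2$. When clusters do exist, the limit has an excess risk bound independent of the dimension and of the separation between clusters, although the local data are reused indefinitely. We also prove a non-asymptotic guarantee for every group of agents that holds whatever the other agents do.
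\end{abstract}

\maketitle

\section{Introduction}

Federated learning trains models on data that stay on the users' devices \cite{mcmahan}. When users differ, one model cannot serve them all. Clustered federated learning responds by postulating a hidden partition of the users and training one model per part \cite{ghosh}. Carrillo, Garc\'ia Trillos, Li and Zhu \cite{fedcbo} proposed a method, FedCBO, that needs neither the partition nor the number of parts. In each round, the participating agents train locally and publish their models $\hat\theta^j$. Agent $i$ then downloads a set $A$ of $M$ published models and moves to the consensus point
\begin{equation}\label{eq:gibbs}
m^\alpha_{L}\big((\hat\theta^j)_{j\in A}\big):=\frac{\sum_{j\in A}\hat\theta^j\exp(-\alpha L(\hat\theta^j))}{\sum_{j\in A}\exp(-\alpha L(\hat\theta^j))},
\end{equation}
where $L$ is its own loss and $\alpha$ is large.

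The analysis in \cite{fedcbo} treats a mean-field model in which every agent sees every other agent and all members of a cluster have the same loss. Its authors ask what happens when the losses differ, as empirical losses do. They also ask about the finite system, about long times, and about adversarial agents.

The first of these questions changes the nature of the problem. With equal losses, the target of each cluster is known in advance. With different losses, it is not clear what the limit should be. An agent that could see every possible model would be sent to its own minimizer by the Laplace principle, and federation would reduce to local training. An agent with $M$ downloads must choose among the models that other agents have kept. Their preferences can be cyclic, so it is not even clear that a limit exists.

We show that it does, and that it is an object from voting theory. The distribution of models approaches a distribution $\rho^*$ with the following property. For every $\theta$, a random agent prefers $\theta$ to $M-1$ independent draws from $\rho^*$ with probability at most $1/M$. In particular, no group that makes up a fraction $w$ of the population can name a model that its members prefer to their own with probability more than $1/(Mw)$. The statement covers all groups at once, so clusters do not have to be defined.

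\subsection{Contributions and related works}

\subsubsection{Contributions}\mbox{}

\textbf{(1)} Our main result, Theorem \ref{thm:main}, proves this convergence for the finite system with $M\ge3$, from every initial condition and uniformly in time. The losses need only be Lipschitz, with no two distinct models tied for a positive fraction of the population.

\textbf{(2)} The mechanism is an entropy inequality for the mean-field dynamics. It holds for participation rates up to $1-O(\log M/M)$, and we show that stability can fail above $1-1/(M-1)$ (Theorem \ref{thm:mf}).

\textbf{(3)} For a cluster of weight $w$ with $n$ samples per agent, the limiting excess risk is at most $\sqrt{\log M/(2n)}+1/(Mw)$ (Corollary \ref{cor:cluster}). A weaker form of the group guarantee holds with explicit constants when all agents outside the group are adversarial (Theorem \ref{thm:robust}).

\subsubsection{Related work in clustered federated learning}
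IFCA \cite{ghosh} lets each agent choose the best of $K$ server models, and is analyzed for strongly convex losses from a warm start. Werner et al.\ \cite{werner} cluster gradients and reach stationary points of non-convex losses when the clusters are separated. The robust variant of FedCBO in \cite{cb2o} is analyzed in the mean-field limit, with one loss shared by all benign agents. We assume no partition, and our limit is compared with every point of the parameter space.

\subsubsection{Related work in consensus-based optimization}
Consensus-based optimization (CBO) was introduced in \cite{pinnau}. Its convergence for a single objective is studied in \cite{cctt,fkr}, and with non-vanishing noise in \cite{fhkm}. In multi-objective CBO \cite{borghi}, the particles have different objectives but see the whole swarm, and each aims at its own minimizer. Our limit is a consequence of the finite download budget.

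\subsubsection{Related work in social choice and selection dynamics}
Stable lotteries are due to Cheng, Jiang, Munagala and Wang \cite{cjmw}. The version with independent draws that appears here is, on a finite set, the stable $(M-1)$-lottery of Charikar, Ramakrishnan, Tan and Wang \cite{crtw}. For $M=2$ it is a maximal lottery \cite{fishburn}, and for distance losses it is a symmetric equilibrium of Hotelling's location game \cite{shaked}. Cai and Zheng \cite{caizheng} relate these lotteries to an $M$-player game and design self-play algorithms that compute them on finite sets. Our contribution is the dynamics, not the equilibrium notion.

The closest dynamical results also concern finite sets. Brandl and Brandt \cite{bb} show that an urn process with two draws and mutations, updated one ball at a time, stays near a maximal lottery. Laslier and Laslier \cite{ll} discovered that three draws can converge when two do not, for a fixed tournament and with a different selection rule and limit. Non-convergence with two draws in discrete time goes back to \cite{al}. Selection by a whole electorate is studied in \cite{tomlinson}, and selection by a common reward with independent noise in \cite{ferbach,zhao}. We borrow two general ideas from population dynamics: relative entropy as a Lyapunov function \cite{hs,jr}, and growth rates averaged against invariant measures \cite{schreiber}.

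\subsection{Notation}
For a compact metric space $X$, $\PP(X)$ is the set of Borel probability measures on $X$. It is compact for the Wasserstein distance $W_1$, which metrizes weak convergence. Distances to sets of measures are taken in $W_1$. We write $L_\sharp\rho$ for the law of $L(\theta)$ under $\theta\sim\rho$, and $\rho(L>c)$ for $\rho(\{\theta:L(\theta)>c\})$. We use the extended continuous mapping theorem: if $Y_n\to Y$ in law, and $g_n(y_n)\to g(y)$ whenever $y_n\to y$ and $y$ lies in a fixed set of full measure for $Y$, then $g_n(Y_n)\to g(Y)$ in law. Throughout,
\[k:=M-1\ge1.\]

\subsection{Organization of the paper}
Section \ref{sec:model} describes the model and states the results. Section \ref{sec:mf} proves the entropy inequality. Section \ref{sec:growth} bounds the growth of rare models in the finite system and proves Theorem \ref{thm:robust}. Section \ref{sec:large} proves Theorem \ref{thm:main} and its corollary, and Section \ref{sec:concl} concludes. The appendices contain a Gaussian estimate and the unstable example.

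\section{CBO for Heterogeneous Federated Learning}\label{sec:model}

\subsection{Model formulation}
The parameter space $\Theta\subset\R^d$ is compact and convex, with diameter $D>0$ and Euclidean projection $\Pi_\Theta$. Agent $i\in[N]$ has a fixed \emph{type} $z_i$ in a compact metric space $\Z$, for instance its data set, and its loss is $L_{z_i}$.

Fix a participation rate $p\in(0,1)$ such that $P:=pN$ is an integer larger than $M$. Fix also $\alpha,s>0$ and $\delta\ge0$. The initial models $\theta^i_0\in\Theta$ are arbitrary, and round $t$ has three stages.
\begin{enumerate}
\item A uniformly random set $G_t\subset[N]$ of $P$ agents participates. The others keep their models.
\item Each $j\in G_t$ publishes
\[\hat\theta^j_t=\Pi_\Theta\big(\theta^j_t+v^j_t+s\,\xi^j_t\big),\qquad |v_t^j|\le\delta .\]
The local updates $v^j_t$ are arbitrary, but are chosen before the independent standard Gaussian vectors $\xi^j_t$ are drawn.
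\item Each $i\in G_t$ independently draws a uniformly random set $A^i_t\subset G_t\setminus\{i\}$ of size $M$, and sets $\theta^i_{t+1}=m^\alpha_{L_{z_i}}\big((\hat\theta^j_t)_{j\in A^i_t}\big)$ as in \eqref{eq:gibbs}.
\end{enumerate}
This is the FedCBO algorithm of \cite{fedcbo} with a full aggregation step ($\lambda_1\gamma=1$, as in the experiments there) and with uniform in place of greedy downloads. We have added the projection and the additive noise. Without noise, agents that start at a common local minimizer would never move.

We study the empirical measures
\[
\Gamma^N_t:=\frac1N\sum_{i=1}^N\delta_{(z_i,\theta^i_t)},\qquad \mu^N:=\frac1N\sum_{i=1}^N\delta_{z_i},\qquad \rho^N_t:=\frac1N\sum_{i=1}^N\delta_{\theta^i_t},
\]
when $\mu^N$ is close to a \emph{population} $\mu\in\PP(\Z)$.

For $\rho\in\PP(\Theta)$ and $\omega\in[0,1]$, set
\begin{gather*}
F_\rho(\theta,z,\omega):=\rho\big(L_z>L_z(\theta)\big)+\omega\,\rho\big(L_z=L_z(\theta)\big),\\
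u(\theta,\rho):=\int_\Z\int_0^1F_\rho(\theta,z,\omega)^k\,d\omega\,d\mu(z).
\end{gather*}
To interpret these, give each model in a list an independent uniform label in $[0,1]$. Let the smallest loss win, with ties going to the largest label. Then $F_\rho$ is the probability that $\theta$, with label $\omega$, beats one draw from $\rho$, and $u(\theta,\rho)$ is the probability that a random agent selects $\theta$ over $k$ independent draws. By symmetry,
\begin{equation}\label{eq:avg}
\int u(\theta,\rho)\,d\rho(\theta)=\frac1M .
\end{equation}
Letting $N,\alpha\to\infty$ and $s,\delta\to0$ in a single round leads to the \emph{mean-field map}
\[\T\rho:=\big(1-p+pMu(\cdot,\rho)\big)\rho .\]
This map has many fixed points, including every Dirac mass. The relevant ones are the following.

\begin{definition}
A measure $\rho^*\in\PP(\Theta)$ is a \emph{stable lottery} if $u(\theta,\rho^*)\le1/M$ for every $\theta\in\Theta$.
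\end{definition}

By \eqref{eq:avg}, the constant $1/M$ cannot be lowered, and a stable lottery satisfies $u(\cdot,\rho^*)=1/M$ $\rho^*$-almost everywhere. In particular $\T\rho^*=\rho^*$.

\subsection{Main theoretical results}

\begin{assumption}\label{as:lip}
The map $(z,\theta)\mapsto L_z(\theta)$ is continuous, and each $L_z$ is $C_L$-Lipschitz, with $C_L>0$.
\end{assumption}

\begin{assumption}\label{as:ties}
For all $\theta\ne\theta'$ in $\Theta$, we have $\mu\{z:L_z(\theta)=L_z(\theta')\}=0$.
\end{assumption}

Assumption \ref{as:ties} holds for any population once each agent adds to its loss an arbitrarily small linear term with an independent, continuously distributed slope. Under it, if $(z,\theta_1,\dots,\theta_M)\sim\mu\otimes\rho^{\otimes M}$, then $L_z$ almost surely attains its minimum over the list at a single point $\theta\in\Theta$, possibly repeated. Let $\Gamma_\rho$ be the law of $(z,\theta)$. Its second marginal is $Mu(\cdot,\rho)\rho$. Define
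\[
\mathcal S:=\{\Gamma_{\rho^*}:\rho^*\text{ is a stable lottery}\},\qquad
p_M:=\frac{M-2}{M-1}\,M^{-1/(M-1)} .
\]
For example, $p_3>0.28$ and $p_{200}>0.96$.

\begin{theorem}[Entropy inequality for the mean-field map]\label{thm:mf}
Under Assumptions \ref{as:lip} and \ref{as:ties}, a stable lottery $\rho^*$ exists.
\begin{enumerate}
\item[(i)] If $M\ge3$ and $0<p<p_M$, then for every $\rho\in\PP(\Theta)$,
\[J(\rho):=\int\log\big(1-p+pMu(\theta,\rho)\big)\,d\rho^*(\theta)\ge0 .\]
Thus $\KL(\rho^*\|\T\rho)=\KL(\rho^*\|\rho)-J(\rho)\le\KL(\rho^*\|\rho)$. The following are equivalent: $J(\rho)=0$; $(L_z)_\sharp\rho=(L_z)_\sharp\rho^*$ for $\mu$-almost every $z$; $\rho$ is a stable lottery.
\item[(ii)] If $M\ge2$ and $\frac{M-2}{M-1}<p\le1$, there is a population on $\Theta=[0,1]$ that satisfies both assumptions and has a finitely supported stable lottery $\rho^*$ that is linearly unstable. That is, the restriction of $\T$ to $\PP(\operatorname{supp}\rho^*)$ has at $\rho^*$ an eigenvalue of modulus greater than one.
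\end{enumerate}
\end{theorem}

By (i), all stable lotteries give almost every agent the same distribution of losses when $M\ge3$. In this sense the limit in the next theorem is determined by $\mu$ and $M$.

\begin{theorem}[Global convergence of the finite system]\label{thm:main}
Let Assumptions \ref{as:lip} and \ref{as:ties} hold, and let $M\ge3$ and $0<p<p_M$. For every $\varepsilon>0$ there is $\eta\in(0,1/2)$ with the following property. If
\begin{equation}\label{eq:regime}
s\le\eta,\quad \delta\le\eta s,\quad \alpha\ge\frac{\log(1/s)}{\eta},\quad \min\{\log N,\,T\}\ge\frac1{\eta s^2},\quad W_1(\mu^N,\mu)\le\eta,
\end{equation}
then for all initial models and all local updates,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\dist(\Gamma^N_t,\mathcal S)\le\varepsilon .
\end{equation}
If, in addition, the $v^j_t$ are drawn independently from laws that depend only on $(z_j,\theta^j_t)$, then $\lim_{t\to\infty}\E\dist(\Gamma^N_t,\mathcal S)$ exists and is at most $\varepsilon$.
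\end{theorem}

\begin{remark}
Since the initial models are arbitrary, \eqref{eq:main} holds on every window of $T$ rounds. A fixed number of (stochastic) gradient steps of size $\gamma$ with Langevin noise has $\delta=O(\gamma)$ and $s=\sigma\sqrt\gamma$, so the first two conditions in \eqref{eq:regime} hold for small $\gamma$. The last condition holds with probability tending to one for independent types with law $\mu$. The threshold $\eta$ depends on the population and is not explicit, and $N$ must be very large. The theorem identifies the limit and makes no claim of efficiency.
\end{remark}

We now specialize to clusters. A type consists of a label $c\in[K]$, which has probability $w_c>0$, and $n$ independent samples from a distribution $\mathcal D_c$. The loss $L_z$ is the empirical mean of $l(\theta;x)\in[0,1]$ over these samples. Let $\mathcal R_c(\theta):=\E_{x\sim\mathcal D_c}\,l(\theta;x)$, and let $S_c$ be the set of agents with label $c$.

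\begin{corollary}[Excess risk of each cluster]\label{cor:cluster}
In this setting, $\eta$ in Theorem \ref{thm:main} can be chosen so that, for every $c$,
\[
\frac1T\sum_{t=0}^{T-1}\frac1{|S_c|}\sum_{i\in S_c}\E\,\mathcal R_c(\theta^i_t)-\min_\Theta\mathcal R_c\le\sqrt{\frac{\log M}{2n}}+\frac1{Mw_c}+\varepsilon .
\]
\end{corollary}

\begin{remark}
The budget $M$ decides how much consensus remains. Let $\Theta$ be the ball of radius $\sqrt d$ around $0$, with $d\ge2$. Let $L_z(\theta)=|\theta-z|^2$, with $z$ uniform on $\partial\Theta$, so that every agent's own minimizer has norm $\sqrt d$. The winner $\theta$ of $M$ draws from $\rho^*$ again has law $\rho^*$. With probability at least $1-1/M$ it is no worse than $0$, which means $|\theta|^2\le2z\cdot\theta$. Since $\mathbb P(z\cdot e\ge x)\le e^{-x^2/2}$ for unit vectors $e$, a union bound over the draws gives
\[\rho^*\big(|\theta|>4\sqrt{\log M}\big)\le 2/M .\]
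So the agents stay together when $\log M\ll d$.
\end{remark}

The last result does not need Assumption \ref{as:ties}. We fix a set $S$ of agents that follow the protocol. The other participants may publish any points of $\Theta$, knowing all types and everything that has happened before the downloads of the current round.

\begin{theorem}[Guarantee for an arbitrary group]\label{thm:robust}
Let Assumption \ref{as:lip} hold, and let $M\ge2$, $p\le1/2$, $|S|=wN>0$ and $0<r\le D$. Suppose that
\begin{gather*}
s\le\frac{pr}{200d},\qquad \delta\le\frac{ps}{200},\qquad \alpha\ge\frac1{C_Lr}\log\frac{200MD}{ps},\\
T\ge\frac{4D^2}{ps^2},\qquad \sqrt P\ge\frac{12M^2}{wp}\,e^{D^2/s^2}.
\end{gather*}
Then for every $a\in\Theta$,
\[
\frac1{T|S|}\sum_{t=0}^{T-1}\sum_{i\in S}\mathbb P\Big(\min_{j\in A^i_t}L_{z_i}(\hat\theta^j_t)>L_{z_i}(a)+2C_Lr\ \Big|\ i\in G_t\Big)\le\frac{3p}{\log(1+pMw)} .
\]
The right-hand side is at most $5/(Mw)$ when $pMw\le1$.
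\end{theorem}

This guarantee concerns the best downloaded model, which the agent has evaluated and can deploy.

\section{Stable lotteries and the mean-field map}\label{sec:mf}

Assumptions \ref{as:lip} and \ref{as:ties} are in force in this section. For $\mu'\in\PP(\Z)$, let $\Gamma^\alpha(\mu',\rho)$ be the law of $(z,m^\alpha_{L_z}(\theta_1,\dots,\theta_M))$ under $\mu'\otimes\rho^{\otimes M}$.

\begin{lemma}\label{lem:cont}
If $\mu_n\to\mu$, $\rho_n\to\rho$ and $\alpha_n\to\infty$, then $\Gamma^{\alpha_n}(\mu_n,\rho_n)\to\Gamma_\rho$ and $\Gamma_{\rho_n}\to\Gamma_\rho$.
\end{lemma}

\begin{proof}
For $\mu\otimes\rho^{\otimes M}$-almost every $(z,\theta_1,\dots,\theta_M)$, the minimum of $L_z$ over the list is attained at a single point $\theta$. Take any sequence of configurations that converges to such a configuration. The entries whose limit differs from $\theta$ eventually have a loss gap bounded away from zero, so their Gibbs weights tend to zero. All other entries converge to $\theta$. Hence both the consensus point and the best entry converge to $\theta$, and the extended continuous mapping theorem applies.
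\end{proof}

If $\rho(\{a\})=0$, then Assumption \ref{as:ties} and Fubini's theorem show that ties with $a$ have probability zero. Therefore
\begin{equation}\label{eq:strict}
u(a,\rho)=\mu\otimes\rho^{\otimes k}\Big\{\min_{j\le k}L_z(\theta_j)>L_z(a)\Big\}\qquad\text{if }\rho(\{a\})=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
We prove existence and (i) here, and (ii) in Appendix \ref{app:unstable}.

\smallskip\noindent\textbf{Step 1: Existence.} Let $\Theta_n$ be a finite $1/n$-net of $\Theta$. Consider the game in which $M$ players choose points of $\Theta_n$ and each is paid the probability that its point is selected. A finite symmetric game has a symmetric mixed equilibrium \cite{nash}. So there is $\rho_n\in\PP(\Theta_n)$ with $u(\cdot,\rho_n)\le1/M$ on $\Theta_n$ and $Mu(\cdot,\rho_n)\rho_n=\rho_n$. Pass to a subsequence with $\rho_n\to\rho^*$.

Lemma \ref{lem:cont} gives $Mu(\cdot,\rho^*)\rho^*=\rho^*$, so $u(a,\rho^*)=1/M$ at every atom $a$. If $a$ is not an atom, choose $a_n\in\Theta_n$ with $a_n\to a$. The set in \eqref{eq:strict} is open jointly in $(a,z,\theta_1,\dots,\theta_k)$, so the portmanteau theorem gives $u(a,\rho^*)\le\liminf u(a_n,\rho_n)\le1/M$.

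\smallskip\noindent\textbf{Step 2: A lower bound for the $k$-th root of the selection rate.} From now on $k\ge2$ and $\rho^*$ is any stable lottery. Fix $\rho$ and put
\[
x(\theta):=\big(Mu(\theta,\rho)\big)^{1/k},\qquad y(\theta):=M\int_\Z\int_0^1F_{\rho^*}^{\,k-1}F_\rho\,d\omega\,d\mu .
\]
Consider a list of $k$ draws from $\rho^*$ and one draw from $\rho$. Exactly one entry wins, so
\[\frac kM\int y\,d\rho^*+\int u(\theta,\rho^*)\,d\rho(\theta)=1 .\]
The second term is at most $1/M$ by stability. Hence $\int y\,d\rho^*\ge1$. H\"older's inequality in $(z,\omega)$ gives
\begin{equation}\label{eq:holder}
y(\theta)\le\big(Mu(\theta,\rho^*)\big)^{(k-1)/k}\big(Mu(\theta,\rho)\big)^{1/k}=x(\theta)\qquad\text{for $\rho^*$-almost every }\theta .
\end{equation}
We conclude that
\begin{equation}\label{eq:root}
\int x\,d\rho^*\ge\int y\,d\rho^*\ge1 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Passing to the logarithm.} We claim that
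\begin{equation}\label{eq:scalar}
\log(1-p+px^k)\ge pk(x-1)\qquad\text{for }0\le x\le M^{1/k},
\end{equation}
with equality only at $x=1$. The difference of the two sides vanishes at $x=1$, and its derivative has the sign of $q(x)=x^{k-1}-px^k-(1-p)$. We have $q(1)=0$. Also $q'(x)=x^{k-2}(k-1-pkx)>0$ on $(0,M^{1/k}]$, because $p<p_M$. This proves \eqref{eq:scalar}. Since $u\le1$, we may apply it to $x(\theta)$, and \eqref{eq:root} gives $J(\rho)\ge0$. The entropy identity follows from $d\T\rho/d\rho=1-p+pMu(\cdot,\rho)$.

\smallskip\noindent\textbf{Step 4: The case of equality.} Suppose that $J(\rho)=0$. Then $x=1$ and $y=x$ hold $\rho^*$-almost everywhere. Equality in \eqref{eq:holder} makes $F_\rho^k$ and $F_{\rho^*}^k$ proportional as functions of $(z,\omega)$. They have the same integral, so they are equal almost everywhere.

By Fubini's theorem, the following holds for $\mu$-almost every $z$. If $H$ and $H^*$ are the distribution functions of $(L_z)_\sharp\rho$ and $(L_z)_\sharp\rho^*$, then $H(b)=H^*(b)$ and $H(b-)=H^*(b-)$ for all $b$ in a set $B$ of full $(L_z)_\sharp\rho^*$-measure. With the conventions $\sup\emptyset=0$ and $\inf\emptyset=1$, we get for every $c\in\R$
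\[
H^*(c)=\sup_{b\in B,\,b\le c}H^*(b)\le H(c)\le\inf_{b\in B,\,b>c}H^*(b-)=H^*(c).
\]
Thus $(L_z)_\sharp\rho=(L_z)_\sharp\rho^*$. This property in turn implies $u(\cdot,\rho)=u(\cdot,\rho^*)$, so that $\rho$ is stable. Finally, if $\rho$ is stable, then the integrand of $J(\rho)$ is non-positive, and $J(\rho)=0$.
\end{proof}

\section{Growth of rare models in the finite system}\label{sec:growth}

The entropy inequality cannot be applied directly to $\rho^N_t$, because $\KL(\rho^*\|\rho^N_t)$ is in general infinite. We instead follow, one point $a$ at a time, a smoothed count of the models near $a$. The smoothing is chosen so that the count is always positive and is hardly reduced by the noise. This section uses only Assumption \ref{as:lip}, and the agents outside $S$ may be adversarial.

Fix $a\in\Theta$, $r\in(0,D]$ and $\epsilon\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:small}
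s\le\frac{\epsilon r}{21d},\qquad\delta\le\frac{\epsilon s}{21},\qquad\alpha\ge\frac1{C_Lr}\log\frac{21MD}{\epsilon s}.
\end{equation}
With $\xi$ a standard Gaussian vector, define
\[
\phi_r(\theta):=\Big(1-\frac{|\theta-a|^2}{r^2}\Big)_+,\qquad\psi(\theta):=\inf_{|v|\le\delta}\E\,\phi_r(\theta+v+s\xi),\qquad\Lambda:=\frac{D^2}{s^2}.
\]

\begin{lemma}\label{lem:test}
Under \eqref{eq:small}, the following hold.
\begin{enumerate}
\item[(a)] $\psi(\theta')\ge(1-\epsilon)\phi_r(\theta)$ whenever $|\theta'-\theta|\le\epsilon s/21$.
\item[(b)] $e^{-\Lambda}\le\psi\le1$ on $\Theta$.
\item[(c)] $|\psi-\phi_r|\le2(\delta+s\sqrt d)/r$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:test}. Let $\hat\rho_t:=P^{-1}\sum_{j\in G_t}\delta_{\hat\theta^j_t}$ be the empirical law of the published models. Set $q_{t,i}:=\hat\rho_t\big(L_{z_i}>L_{z_i}(a)+2C_Lr\big)$ and
\[
X_t:=\frac1N\sum_{i\in S}\psi(\theta^i_t),\qquad f_t:=\frac1P\sum_{i\in G_t\cap S}q_{t,i}^{\,k},\qquad g_t:=(1-\epsilon)(1-p+pMf_t).
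\]

\begin{lemma}\label{lem:growth}
Under \eqref{eq:small}, $g_tX_t\le X_{t+1}+e_t$, where $e_t\ge0$ and $\E e_t\le3M^2/\sqrt P$.
\end{lemma}

\begin{proof}
Define
\[
U:=\frac1P\sum_{i\in G_t\cap S}\psi(\theta^i_t),\qquad Y:=\frac1P\sum_{i\in G_t\cap S}\phi_r(\hat\theta^i_t),\qquad V:=\frac1P\sum_{i\in G_t\cap S}\psi(\theta^i_{t+1}),
\]
so that $X_{t+1}=X_t-pU+pV$. We treat the three stages of the round in order.

Given the past, $U$ is a sample mean without replacement, with mean $X_t$ and variance at most $1/P$. Hence $\E|U-X_t|\le P^{-1/2}$.

Given also $G_t$ and the local updates, the terms of $Y$ are independent and lie in $[0,1]$. The projection does not increase the distance to $a$, so the $i$-th term has mean at least $\psi(\theta^i_t)$. Hence $\E(U-Y)_+\le P^{-1/2}$.

Now condition also on all published models, and fix $i\in G_t\cap S$. Call a download $j$ \emph{decisive} if $j\in S$, $|\hat\theta^j_t-a|<r$, and all other downloads have loss greater than $L_{z_i}(a)+2C_Lr$. A decisive download has loss at most $L_{z_i}(a)+C_Lr$, so there is at most one. If $j$ is decisive, then
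\[|\theta^i_{t+1}-\hat\theta^j_t|\le MDe^{-\alpha C_Lr}\le\epsilon s/21,\]
and Lemma \ref{lem:test}(a) gives $\psi(\theta^i_{t+1})\ge(1-\epsilon)\phi_r(\hat\theta^j_t)$.

The downloads, listed in random order, are distributed as $M$ independent uniform draws from $G_t$ conditioned to be distinct and different from $i$. This conditioning changes the law by at most $M^2/P$ in total variation. Summing over the $M$ possible positions of the decisive download, we find that the conditional mean of $\psi(\theta^i_{t+1})$ is at least
\[(1-\epsilon)MYq_{t,i}^{\,k}-M^2/P .\]
The terms of $V$ are conditionally independent, so
\[\E\big((1-\epsilon)Mf_tY-V\big)_+\le M^2/P+P^{-1/2}.\]

Put $e_t:=(g_tX_t-X_{t+1})_+$. Since $f_t\le1$, the three estimates give
\[\E e_t\le\frac{2+2M}{\sqrt P}+\frac{M^2}P\le\frac{3M^2}{\sqrt P}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Condition \eqref{eq:small} holds with $\epsilon=p/8$. By Lemma \ref{lem:test}(b), $we^{-\Lambda}\le X_t\le w$. Lemma \ref{lem:growth} therefore gives $\log g_t\le\log X_{t+1}-\log X_t+e_te^\Lambda/w$, and
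\[\frac1T\sum_{t<T}\E\log g_t\le\frac\Lambda T+\frac{3M^2e^\Lambda}{w\sqrt P}\le\frac p2 .\]
Next, $(1-\epsilon)(1-p)(1+pMf_t)\le g_t$ and $-\log\big((1-\epsilon)(1-p)\big)\le2p$. By concavity of the logarithm,
\[
\frac{\log(1+pMw)}{w}\cdot\frac1T\sum_{t<T}\E\min\{f_t,w\}\le\frac1T\sum_{t<T}\E\log(1+pMf_t)\le\frac{5p}2 .
\]
Since $f_t\le|G_t\cap S|/P$, we also have $\E(f_t-w)_+\le P^{-1/2}$.

Given the published models, the event in the theorem has probability at most $q_{t,i}^{\,k}+M^2/P$. The quantity to be bounded is thus at most
\[
\frac1T\sum_{t<T}\frac{\E f_t}w+\frac{M^2}P\le\frac{5p}{2\log(1+pMw)}+\frac1{w\sqrt P}+\frac{M^2}P .
\]
The last two terms sum to at most $1/(2M)\le p/(2\log(1+pMw))$. The final assertion follows from $\log(1+x)\ge x\log2$ on $[0,1]$.
\end{proof}

\section{Large time behavior of the finite system}\label{sec:large}

\begin{proof}[Proof of Theorem \ref{thm:main}]
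Suppose that the first assertion fails for some $\varepsilon$. Then there is a sequence of systems that satisfy \eqref{eq:regime} with $\eta\to0$ and violate \eqref{eq:main}. Along it, $N,T,\alpha\to\infty$. Let $\bar t$ be uniform on $\{0,\dots,T-1\}$ and independent of the system. After passing to a subsequence, $\Gamma^N_{\bar t}$ converges in law to a random measure $\Gamma\in\PP(\Z\times\Theta)$. Let $\rho$ be its second marginal. We show that $\Gamma\in\mathcal S$ almost surely. This is a contradiction, because $\dist(\cdot,\mathcal S)$ is bounded and continuous.

\smallskip\noindent\textbf{Step 1: Invariance.} Let $\hat\mu_t:=P^{-1}\sum_{i\in G_t}\delta_{z_i}$. Sample means over $G_t$ have variance $O(1/P)$, and a participant moves by at most $\delta+s\sqrt d$ in expectation in the second stage. Testing against Lipschitz functions, we obtain
\begin{equation}\label{eq:joint}
(\Gamma^N_{\bar t},\hat\rho_{\bar t},\hat\mu_{\bar t})\to(\Gamma,\rho,\mu)\quad\text{in law.}
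\end{equation}
The sampling estimates in the proof of Lemma \ref{lem:growth} also show that, for every continuous $h$ on $\Z\times\Theta$ and uniformly in $t$,
\[
\E\Big|\int h\,d\big(\Gamma^N_{t+1}-(1-p)\Gamma^N_t-p\,\Gamma^\alpha(\hat\mu_t,\hat\rho_t)\big)\Big|\le2\|h\|_\infty\Big(\frac1{\sqrt P}+\frac{M^2}P\Big).
\]
By Lemma \ref{lem:cont} and the extended continuous mapping theorem, $\Gamma^N_{\bar t+1}$ converges in law to
\[\Gamma':=(1-p)\Gamma+p\,\Gamma_\rho .\]
The laws of $\Gamma^N_{\bar t}$ and $\Gamma^N_{\bar t+1}$ differ by at most $1/T$ in total variation. So $\Gamma'$ has the same law as $\Gamma$, and $\T\rho$ has the same law as $\rho$.

Fix $a\in\Theta$, and put $x:=\rho(\{a\})$ and $g:=1-p+pMu(a,\rho)\in[1-p,M]$. The next two steps prove that
\begin{equation}\label{eq:noinv}
\E\log g\le0 .
\end{equation}

\smallskip\noindent\textbf{Step 2: The event that $a$ is an atom.} We have $\T\rho(\{a\})=gx$. By invariance, for every $\kappa>0$,
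\[\E\log\frac{gx+\kappa}{x+\kappa}=0 .\]
The integrand is bounded in absolute value by $|\log g|$. Letting $\kappa\to0$ gives $\E[\mathbf 1_{\{x>0\}}\log g]=0$.

\smallskip\noindent\textbf{Step 3: The event that $a$ is not an atom.} Here the limiting dynamics give no information, and we return to the finite system. Fix $r\in(0,D]$ and $\kappa>0$, and take $S=[N]$ and $\epsilon=21\eta\max\{1,d/r\}$. Then $\epsilon\to0$, and the first two conditions in \eqref{eq:small} hold. The third holds for small $\eta$, because $21MD/(\epsilon s)\le MD/s^2$.

Let $\Psi(y):=\log\frac y{y+\kappa}$, so that $0\le\Psi'(y)\le1/y$. Define
\[H_\kappa(y,b):=\log\frac{b(y+\kappa)}{by+\kappa}\qquad(y\ge0,\ b>0).\]
This function is continuous, increasing in $b$, and bounded in absolute value by $|\log b|$. For $y>0$ it equals $\Psi(by)-\Psi(y)$. Since $e^{-\Lambda}\le X_t\le1$, Lemma \ref{lem:growth} gives
\[H_\kappa(X_t,g_t)\le\Psi(X_{t+1})-\Psi(X_t)+e_te^\Lambda,\]
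and $\Psi(X_T)-\Psi(X_0)\le\Lambda$. Averaging over $t$ and using \eqref{eq:regime},
\begin{equation}\label{eq:Hbound}
\E H_\kappa(X_{\bar t},g_{\bar t})\le\frac\Lambda T+\frac{3M^2e^\Lambda}{\sqrt P}\le D^2\eta+\frac{3M^2N^{D^2\eta}}{\sqrt{pN}}\longrightarrow0 .
\end{equation}

By Lemma \ref{lem:test}(c), $X_t-\int\phi_r\,d\rho^N_t\to0$ uniformly. Moreover, $f_t=f^r(\hat\mu_t,\hat\rho_t)$, where
\[f^r(\mu',\rho'):=\mu'\otimes(\rho')^{\otimes k}\Big\{\min_{j\le k}L_z(\theta_j)>L_z(a)+2C_Lr\Big\}.\]
This is the measure of an open set, so $f^r$ is lower semicontinuous. The portmanteau theorem, \eqref{eq:joint} and \eqref{eq:Hbound} now give
\[\E H_\kappa\Big(\int\phi_r\,d\rho,\ 1-p+pMf^r(\mu,\rho)\Big)\le0 .\]
The law of $\rho$ does not depend on $r$ or $\kappa$. As $r\to0$, we have $\int\phi_r\,d\rho\to x$ and $f^r\uparrow f^0$. As $\kappa\to0$, we have $H_\kappa(y,b)\to\mathbf 1_{\{y=0\}}\log b$. Taking these limits in this order, by bounded convergence,
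\[\E\big[\mathbf 1_{\{x=0\}}\log\big(1-p+pMf^0(\mu,\rho)\big)\big]\le0 .\]
On $\{x=0\}$ we have $f^0(\mu,\rho)=u(a,\rho)$ by \eqref{eq:strict}. Together with Step 2, this proves \eqref{eq:noinv}.

\smallskip\noindent\textbf{Step 4: Identification of the limit.} Integrate \eqref{eq:noinv} over $a$ with respect to a stable lottery $\rho^*$. By Fubini's theorem, $\E J(\rho)\le0$. By Theorem \ref{thm:mf}(i), $\rho$ is almost surely a stable lottery.

In particular, the second marginal of $\Gamma'$ is $\T\rho=\rho$, and
\[W_1(\Gamma',\Gamma_{\T\rho})\le(1-p)\,W_1(\Gamma,\Gamma_\rho).\]
The two distances have the same law by Step 1, so both vanish. Thus $\Gamma=\Gamma_\rho\in\mathcal S$ almost surely, and \eqref{eq:main} is proved.

\smallskip\noindent\textbf{Step 5: The limit $t\to\infty$.} Fix a system that satisfies \eqref{eq:regime} and the additional hypothesis. The models form a time-homogeneous Markov chain on $\Theta^N$. Given $G_t$, the vector $(\theta^j_t+v^j_t+s\xi^j_t)_{j\in G_t}$ has a density bounded below on the unit ball of $\R^{dP}$, uniformly in the current state. The new models of the participants depend on the current state only through this vector. With positive probability, $\lceil1/p\rceil$ consecutive participant sets cover $[N]$. So the $\lceil1/p\rceil$-step transition kernel dominates a fixed non-zero measure.

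By Doeblin's theorem, the chain converges in total variation. Hence $\E\dist(\Gamma^N_t,\mathcal S)$ converges. Its limit is at most $\varepsilon$, because \eqref{eq:main} holds for all large $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cluster}]
The function $(z,\theta)\mapsto\mathbf 1_{\{z\text{ has label }c\}}\mathcal R_c(\theta)$ is continuous, and $|S_c|/N\to w_c$ as $\eta\to0$. By Theorem \ref{thm:main}, it suffices to prove the bound with $\varepsilon=0$ under $\Gamma_{\rho^*}$ conditioned on the label $c$, for any stable lottery $\rho^*$.

Let $a$ minimize $\mathcal R_c$. Let $\theta$ be the best, for $L_z$, of $M$ draws $\theta_1,\dots,\theta_M$ from $\rho^*$ that are independent of $z$. Then
\[\mathbb P\big(L_z(\theta)>L_z(a)\mid c\big)\le\frac{u(a,\rho^*)}{w_c}\le\frac1{Mw_c}.\]
Since the losses lie in $[0,1]$, we get $\E[L_z(\theta)\mid c]\le\mathcal R_c(a)+1/(Mw_c)$. Given the draws and the label, each $\mathcal R_c(\theta_j)-L_z(\theta_j)$ is centered and sub-Gaussian with variance proxy $1/(4n)$, by Hoeffding's lemma. The expected maximum of these $M$ variables is at most $\sqrt{\log M/(2n)}$. Adding the two bounds completes the proof.
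\end{proof}

\section{Conclusions}\label{sec:concl}

At low temperature and with small noisy local steps, FedCBO solves a well-defined problem even when no two agents share a loss: it finds a stable lottery over models. The download budget, introduced to save communication, determines this limit. It must be large compared with $1/w$ for our guarantee to protect a group of weight $w$, while the statistical price grows only like $\sqrt{\log M}$.

Several questions remain open. Theorem \ref{thm:main} has no explicit rate. The exact participation threshold for the mean-field map lies between $p_M$ and $(M-2)/(M-1)$. The instability in Theorem \ref{thm:mf}(ii) concerns that map, and we have not determined the long-time behavior of the noisy finite system in that range, which includes full participation. Large local steps, partial aggregation and greedy downloads are also outside our analysis.

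\appendix

\section{Auxiliary lemma for the growth of rare models}\label{app:test}

\begin{proof}[Proof of Lemma \ref{lem:test}]
(a) By translation and scaling, take $a=0$ and $r=1$. We may assume that $b:=1-|\theta|^2>0$. It suffices to show that $\E\phi_1(\theta+v+s\xi)\ge(1-\epsilon)b$ for $|v|\le2\epsilon s/21$. Write
\[1-|\theta+v+s\xi|^2=b-2s\,\theta\cdot\xi-R,\qquad R:=2\theta\cdot v+|v+s\xi|^2 .\]
By \eqref{eq:small}, $\E|R|\le3|v|+s^2d\le\epsilon s/3$.

Let $I:=\E(b-2s\,\theta\cdot\xi)_+$. Jensen's inequality gives $I\ge b$, and dropping $b$ gives $I\ge2s|\theta|/\sqrt{2\pi}$. Using the first bound when $|\theta|\le1/2$ and the second otherwise, we find $I\ge s/3$. Therefore
\[\E\phi_1(\theta+v+s\xi)\ge I-\E|R|\ge(1-\epsilon)I\ge(1-\epsilon)b .\]

(b) The upper bound is clear. Let $\theta\in\Theta$, $|v|\le\delta$ and $y:=\theta+v-a$. By a Gaussian change of measure and the symmetry $\xi\mapsto-\xi$,
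\[
\E\phi_r(a+y+s\xi)=e^{-|y|^2/(2s^2)}\,\E\big[\phi_r(a+s\xi)\cosh(y\cdot\xi/s)\big]\ge e^{-|y|^2/(2s^2)}\Big(1-\frac{s^2d}{r^2}\Big).
\]
Since $\delta\le s\le D/42$, we have $|y|^2\le1.1D^2$ and $\Lambda\ge42^2$. The right-hand side is thus at least $\frac12e^{-0.55\Lambda}\ge e^{-\Lambda}$.

(c) The function $\phi_r$ is $(2/r)$-Lipschitz, and $\E|v+s\xi|\le\delta+s\sqrt d$.
\end{proof}

\section{An unstable population}\label{app:unstable}

\begin{proof}[Proof of Theorem \ref{thm:mf}(ii)]
\textbf{Step 1: Cyclic populations.} Let $E=\{a_j:j\in\mathbb Z_Q\}$ be $Q\ge2$ equally spaced points of $[0,1]$ that include the endpoints. Let $\pi:[Q]\to\mathbb Z_Q$ be a bijection. A type is a pair $(c,\zeta)$, uniform on $\mathbb Z_Q\times[0,1/2]$, and its loss is
\[L_{c,\zeta}(\theta)=\ell_c(\theta)+\zeta\theta+C\dist(\theta,E).\]
Here $\ell_c$ is the piecewise linear function with $\ell_c(a_{\pi(q)+c})=-q$, and $C>1+\max_c\operatorname{Lip}(\ell_c)$.

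Both assumptions hold. The type $(c,\zeta)$ ranks $E$ from worst to best as $a_{\pi(1)+c},\dots,a_{\pi(Q)+c}$. Let $\rho^*$ be uniform on $E$. By cyclic symmetry, $u(\cdot,\rho^*)=1/M$ on $E$. Every other point is worse, for all types, than a nearest point of $E$. So $\rho^*$ is a stable lottery.

\smallskip\noindent\textbf{Step 2: An eigenvalue.} For $\rho\in\PP(E)$, let $B_{c,q}:=\sum_{q'\le q}\rho(\{a_{\pi(q')+c}\})$. The type $(c,\zeta)$ selects $a_{\pi(q)+c}$ with probability $B_{c,q}^M-B_{c,q-1}^M$.

Let $\chi:=\exp(2\pi\mathrm i/Q)$, where $\pi$ without an argument is the usual constant. Define $h:[0,1]\to\mathbb C$ by $h(0)=0$ and $h'=\chi^{\pi(q)}$ on $((q-1)/Q,q/Q)$. Then $|h'|=1$ and $h(1)=0$. At $\rho^*$ we have $B_{c,q}=q/Q$, and the derivative of $B_{c,q}$ in the complex tangent direction $\nu_j=\chi^j/Q$ is $\chi^ch(q/Q)$. Substituting $c=j-\pi(q)$, the derivative of the probability that a random type selects $a_j$ is
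\[
\nu_j\sum_{q=1}^Q\chi^{-\pi(q)}\,M\Big[y^kh(y)\Big]_{y=(q-1)/Q}^{y=q/Q}=\nu_j\,M\int_0^1\overline{h'}\,(y^kh)'\,dy .
\]
So the derivative of $\T$ has the eigenvalue $1+pA(h)$, where
\[A(h):=Mk\int_0^1y^{k-1}h\,\overline{h'}\,dy .\]
Since $h(0)=h(1)=0$, integration by parts gives
\begin{equation}\label{eq:real}
\operatorname{Re}A(h)=-\frac{Mk(k-1)}2\int_0^1y^{k-2}|h|^2\,dy .
\end{equation}

Now let $\Phi:[0,1]\to[0,2\pi)$ be continuous almost everywhere and push Lebesgue measure forward to the uniform law. Choose $\pi(q)\in\{0,\dots,Q-1\}$ in the order of the values $\Phi(q/Q)$. The empirical distribution function of these values converges uniformly to the uniform one. Hence, as $Q\to\infty$, the corresponding derivatives $h'$ converge almost everywhere to $e^{\mathrm i\Phi}$. By bounded convergence, it suffices to find such a $\Phi$ for which $h(y)=\int_0^ye^{\mathrm i\Phi}$ satisfies $|1+pA(h)|>1$.

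\smallskip\noindent\textbf{Step 3: A logarithmic spiral.} For large $\beta$, set
\[y_0:=\frac{\beta}{2\pi}\big(1-e^{-2\pi/\beta}\big)=1-O(1/\beta),\]
and let $\Phi(y)=\beta\log y\bmod2\pi$ on $(0,y_0]$. The image of Lebesgue measure on this interval has density at most
\[\frac{y_0}\beta\sum_{j\ge0}e^{-2\pi j/\beta}=\frac1{2\pi}.\]
We can therefore extend $\Phi$ by a monotone function on $(y_0,1]$ so that the total image is uniform. Then $h(1)=0$, and \eqref{eq:real} applies.

On $(0,y_0]$ we have $h(y)=y^{1+\mathrm i\beta}/(1+\mathrm i\beta)$. On $(y_0,1]$ we have $|h|\le1-y_0=O(1/\beta)$. The definition of $A$ and \eqref{eq:real} give, respectively,
\[
|A(h)|=\frac k\beta+O(\beta^{-2}),\qquad\operatorname{Re}A(h)=-\frac{k(k-1)}{2\beta^2}+O(\beta^{-3}).
\]
Consequently
\[|1+pA(h)|^2=1+\frac{pk\,\big(pk-(k-1)\big)}{\beta^2}+O(\beta^{-3}).\]
This exceeds one for large $\beta$, because $p>(k-1)/k$.
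\end{proof}

\end{document}
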